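# Learning Recommendations for Dynamical Systems: The Exact Regret Exponent of Loss-Blind Local Release under Record-Level Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how to learn the best of $K$ recommendations for a known deterministic plant from $N$ logged episodes per recommendation. The human may react to the whole history, but disobeys with conditional probability at most $\kappa$ at each step. The logs are released without knowledge of the loss, and each action record is protected by pure $\varepsilon$-differential privacy. For bounded losses with discount factor $\lambda$, the minimax simple regret over all mechanisms that privatise one episode at a time is shown to be $N^{-\theta^\star/2}$ up to logarithmic factors. The exponent is determined by a convex program on a single time step. The lower bounds require a plant whose state separates action histories, as a generic scalar linear plant does. The rate $N^{-1/2}$ is lost below a critical privacy level, which is $\log\frac{K-1}{1-\lambda}+O(1)$ for $\lambda\ge1/2$ and every $\kappa>0$. A trusted curator that pools all episodes can at most double the exponent, and its gain vanishes as $\lambda\to1$. For $\kappa=1$, the exact exponent of perturbing each action separately through a positive invertible channel is also obtained.

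## 1. Introduction

An advisory system acts on a physical process only through a person, who may or may not follow its advice. Ma et al. (2026) formulated the problem of learning a recommendation from private logs of such responses. In their framework, a cloud perturbs the recorded actions in a way that does not involve the loss, and a recommendation agent that knows the loss debiases what it receives. They prove a record-level differential privacy (RLDP) guarantee and a regret upper bound for one decision at a fixed state. Richer human behaviour and physical dynamics are left for future work.

Both features are addressed here. A recommendation $r$ from a set $\mathcal R$ of $K\ge2$ actions is displayed throughout an episode. The human applies actions $a_1,a_2,\ldots\in\mathcal R$, which may depend on the entire past, to a known plant $x_{t+1}=F(x_t,a_t)$ with known initial state. For a stage loss $\ell$ with values in $[0,1]$ and a discount factor $\lambda\in(0,1)$, the problem is
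$$
\min_{r\in\mathcal R}J(r),\qquad J(r)=(1-\lambda)\,\mathbb E_r\sum_{t\ge1}\lambda^{t-1}\ell(a_t,x_t).\tag{1}
$$
The loss at time $t$ now depends jointly on $t$ protected records. Its weight decays exponentially in $t$, while the cost of estimating it privately grows exponentially. Good compliance makes most action histories unlikely and so works against this growth.

Advice under imperfect adherence has been studied for dynamical systems without privacy (Grand-Clément and Pauphilet, 2022; Dave et al., 2024). Protecting one entry of a sequence is known as event-level or per-attribute privacy (Dwork et al., 2010; Ghazi et al., 2023). Minimax rates are known when each coordinate is privatised separately, both in fixed dimension (Amorino and Gloter, 2025) and for Gaussian time series (Issartel and Roueff, 2026). Boedihardjo et al. (2024) construct releases that serve all Lipschitz losses, with a whole data point as the protected unit. A related competition between forgetting and exploding variance sets the rate of off-policy evaluation in Hu and Wager (2023). These results do not answer the following question: *over all mechanisms, how quickly can the best recommendation be learned, as a function of privacy, compliance and the time scale of the system?*

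The contributions are as follows. They concern releases that do not depend on the loss, and all rates hold up to logarithmic factors. The lower bounds assume that the state separates action histories.

1. Among all purely $\varepsilon$-RLDP mechanisms that process one episode at a time, the minimax regret is $N^{-\theta^\star/2}$ for every $K,\varepsilon,\lambda$ and non-compliance bound $\kappa>0$. The exponent is defined in (4) (Theorems 5 and 7). The lower bound rests on a Kraft-type inequality for record-level privacy, and a new mechanism matches it.

2. A trusted curator with access to all episodes cannot obtain a regret exponent above $\min\{\frac12,\ \theta^\star,\ \frac{\theta^\star}2+\frac{\log(1/\lambda)}{H_\kappa}\}$. Here $H_\kappa$ is the largest entropy of one human response (Theorem 7).

3. For $\kappa=1$, the exact exponent is found when each action passes separately through a positive invertible channel, such as that of Ma et al. (2026) (Theorem 8). With two actions and $\theta^\star<1$, every such private channel needs at least the square of the optimal number of episodes. Corollary 9 gives this comparison, together with closed forms and bounds on the critical privacy level.

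## 2. Problem Setup and Preliminaries

This section states the assumptions, defines the exponent and collects two counting tools. The parameters $K,\varepsilon,\kappa,\lambda$ are fixed, and $\alpha=\log(1/\lambda)$. The letter $C$ denotes constants that depend only on these parameters and, in Theorem 8, on the channel. The notation $A\lesssim B$ means $A\le C(\log N)^CB$ for all large $N$, and $A\approx B$ means $A\lesssim B\lesssim A$.

### 2.1 System Setup and Assumptions

A *word* is a finite string $w=w_1\cdots w_L$ of actions. Since the plant is deterministic, $\ell(a_L,x_L)=f(a_1\cdots a_L)$ for a function $f$ on words that is known to the agent.

**Assumption 1.** For each $r$, the cloud holds $N$ episodes with an unknown common law $P_r$, and all episodes are independent. For a known $\kappa\in(0,1]$ and all $t$,
$$P_r(a_t\ne r\mid a_1,\ldots,a_{t-1})\le\kappa\quad\text{almost surely.}$$

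Such laws are called *admissible*. A mixture of admissible laws is admissible. The choice $\kappa=1$ places no restriction on the human.

**Assumption 2** (used only for lower bounds). Distinct words $w_1\cdots w_L$ lead to distinct pairs $(w_L,x_L)$.

Under Assumption 2, every function from words to $[0,1]$ arises from some stage loss. For real actions, the plant $x_{t+1}=Ax_t+a_t$ with $x_1=1$ satisfies the assumption for all but countably many $A$. Indeed, $x_L$ is the monic polynomial in $A$ whose remaining coefficients are $w_1,\ldots,w_{L-1}$.

### 2.2 Record-Level Differential Privacy

**Definition 1.** A randomised release $\mathcal M$ is $\varepsilon$-RLDP, with $\varepsilon>0$, if $\Pr(\mathcal M(\mathcal D)\in E)\le e^\varepsilon\Pr(\mathcal M(\mathcal D')\in E)$ for all events $E$ and all logs $\mathcal D,\mathcal D'$ that differ in one action of one episode. It is *local* if each episode passes independently through a channel that may depend on its recommendation.

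Every release in this paper is *loss-blind*: it may depend on $N$, the fixed parameters and the plant, but not on $\ell$. One release can therefore serve agents with different objectives. The agent uses the release and $\ell$ to select $\hat r$. The minimax simple regret is
$$
S_N^{\rm loc}=\inf_{\mathcal M,\hat r}\ \sup_{\ell,\,(P_r)}\ \mathbb E\Big[J(\hat r)-\min_rJ(r)\Big],
$$
where $\mathcal M$ ranges over local $\varepsilon$-RLDP releases and $(P_r)$ over admissible laws. Dropping locality defines $S_N^{\rm cen}\le S_N^{\rm loc}$.

A function $z:\mathcal R^L\to[0,\infty)$ is *$\varepsilon$-smooth* if $z(w)\le e^\varepsilon z(w')$ whenever $w$ and $w'$ differ in one position. If a channel on $\mathcal R^L$ with densities $Q(y\mid w)$ is $\varepsilon$-RLDP, then $Q(y\mid\cdot)$ is $\varepsilon$-smooth for almost every $y$.

### 2.3 The Regret Exponent

Fix $r$. Let $\Delta_K$ be the probability simplex, $e_r$ the point mass at $r$, and $\mathcal P=\{p\in\Delta_K:p_r\ge1-\kappa\}$. Let $\mathcal S$ be the set of $s\in[0,\infty)^K$ for which some $p\in\mathcal P$ and $d\in\Delta_K$ satisfy
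$$
\sum_as_a^2z_az'_a\le\langle z,p\rangle\langle z',d\rangle\qquad\text{for all }z,z'\in\{e^{-\varepsilon},1\}^K.\tag{2}
$$
By bilinearity, (2) then holds for all $\varepsilon$-smooth vectors $z,z'$. With the convention $0^0=1$, define
$$
Z(\theta)=\max_{s\in\mathcal S,\ u\in\mathcal P}\ \sum_as_a^\theta u_a^{1-\theta},\qquad 0<\theta\le1,\tag{3}
$$
$$
\theta^\star=\max\{\theta\in(0,1]:\lambda Z(\theta)\le1\}.\tag{4}
$$
The constraints (2) are second-order cone constraints in $(s,p,d)$, and the objective in (3) is concave. Hence (3) is a convex program, and by symmetry its value does not depend on $r$.

The set $\mathcal S$ is compact, and taking $z=z'=\mathbf 1$ gives $\|s\|_2\le1$. It contains $e_r$ and $e^{-\varepsilon}K^{-1/2}\mathbf 1$. Consequently $1\le Z(\theta)\le Z(1)^\theta$, where the upper bound is Hölder's inequality. The function $\log Z$ is convex, and a choice of $u$ with full support shows that it is continuous at $1$. Thus $Z$ is continuous and non-decreasing, with $Z(0+)=1$. It follows that $\theta^\star$ is well defined, and that $\lambda Z(\theta^\star)=1$ whenever $\theta^\star<1$.

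### 2.4 Type Classes

For $c\in[0,\infty)^K$, a word $w\in\mathcal R^L$, a set $T\subseteq\mathcal R^L$ and a function $z$ on $\mathcal R^L$, write
$$c[w]=\prod_tc_{w_t},\qquad c[T]=\sum_{w\in T}c[w],\qquad\langle z,c\rangle=\sum_{w}z(w)c[w].$$
A *type class* $T$ is the set of words with prescribed letter counts $(n_a)$, and its *type* is $\hat q=(n_a/L)_a$. There are at most $(L+1)^K$ classes of length $L$, and $\hat q[T]\ge(L+1)^{-K}$ (Cover and Thomas, 2006, Chapter 11). Suppose that $q$ is a fixed distribution, that $|n_a-Lq_a|\le1$, and that $n_a=0$ whenever $q_a=0$. Then
$$
q[T]=\hat q[T]\,e^{-L\,\mathrm{KL}(\hat q\|q)}\ge C_q^{-1}(L+1)^{-K}.\tag{5}
$$
Finally, set $\bar s(T)=\max_{s\in\mathcal S}s[T]$ and $\bar u(T)=\max_{u\in\mathcal P}u[T]$.

**Lemma 1** (after Gurvits, 2008). *For positive numbers $m_{t,a}$ and a type class $T\subseteq\mathcal R^L$ with counts $(n_a)$,*
$$
\sum_{w\in T}\prod_tm_{t,w_t}\ \ge\ (L+1)^{-K}\inf_{c>0}\frac{\prod_t\sum_am_{t,a}c_a}{\prod_ac_a^{n_a}}.
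$$

*Proof.* Gurvits's form of the van der Waerden inequality states that every non-negative $L\times L$ matrix satisfies $\operatorname{per}A\ge\frac{L!}{L^L}\inf_{y>0}\prod_t(Ay)_t/\prod_jy_j$. Let $A$ contain $n_a$ copies of the column $(m_{t,a})_t$. Its permanent is $\prod_an_a!$ times the left-hand side. If $c_a$ is the sum of the $y_j$ over these copies, then $\prod_jy_j\le\prod_{a:n_a>0}(c_a/n_a)^{n_a}$. Letters with $n_a=0$ correspond to the limit $c_a\downarrow0$. The resulting prefactor is $\frac{L!}{L^L}\prod_an_a^{n_a}/n_a!=\hat q[T]$. ∎

**Lemma 2.** *Under an admissible law, the first $L$ actions lie in a type class $T$ with probability at most $(L+1)^K\bar u(T)$.*

*Proof.* If $\hat q\in\mathcal P$, the bound is at least one. Otherwise let $u_r=1-\kappa$ and $u_a=\kappa\hat q_a/(1-\hat q_r)$ for $a\ne r$, so that $u\in\mathcal P$. Put $c_r=\hat q_r/(1-\kappa)$ and $c_a=(1-\hat q_r)/\kappa$ for $a\neq r$. Then $\langle c,p\rangle\le1$ for all $p\in\mathcal P$, so successive conditioning gives $\mathbb E\,c[a_1\cdots a_L]\le1$. On $T$ one has $c[w]=\hat q[T]/u[T]$. Markov's inequality completes the proof. ∎

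## 3. Compliance-Aware Release and Recommendation Algorithm

The algorithm treats each type class as a separate estimation task. The steps below are carried out for each recommendation $r$.

**Screening of Histories.** Let $\bar L=\lceil\log N/\alpha\rceil$. Before any data are read, the cloud forms the family $\mathcal T$ of type classes of length at most $\bar L$ such that
$$
\bar s(T)\le\sqrt N\,\bar u(T).\tag{6}
$$
This family contains $\{r\}$. The other classes are ignored, because their probability is smaller than the error of estimating them, up to logarithmic factors.

**Release Profiles.** For each $T\in\mathcal T$ of length $L$, the cloud fixes a positive $(\varepsilon-\varepsilon/L)$-smooth function $z=z_T$ on $\mathcal R^L$ such that
$$
|T|^2\,\max_{p\in\mathcal P}\langle z,p\rangle\,\max_{d\in\Delta_K}\langle z,d\rangle\ \le\ C(L+1)^{K+1}\,\bar s(T)^2\,\Sigma,\qquad\Sigma=\sum_{w\in T}z(w)^2.\tag{7}
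$$
Lemma 4 constructs such a function. Let $z^{\rm av}(w)$ be the average of $z$ over the type class of $w$. Put $B=\max_wz^{\rm av}(w)$, $\beta=1-e^{-\varepsilon}$ and $\rho=\tanh(\varepsilon/(2L))$.

**Private Release.** For each episode, the cloud draws $T\in\mathcal T$ uniformly and announces it. Let $w$ be the first $L$ actions, which need not lie in $T$. The cloud outputs a permutation $\tau$ of the $L$ positions with probability
$$
\frac{\beta\,z(\tau w)}{B\,L!},\tag{8}
$$
and outputs $\perp$ with the remaining probability $1-\beta z^{\rm av}(w)/B$. Along with a permutation it sends independent uniform signs $(\omega_{t,a})$ and one bit $b\in\{\pm1\}$ with conditional mean
$$
\rho\,\omega(w),\qquad\text{where }\ \omega(w)=\prod_t\omega_{t,w_t}.\tag{9}
$$
The permutation locates $w$ approximately, and the bit allows unbiased estimation among the remaining candidates. The bit is a randomised hash of the kind used in private frequency estimation (Bassily and Smith, 2015).

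**Loss Debiasing and Selection.** The agent sets $\hat f=0$ on receiving $\perp$, and otherwise
$$
\hat f=\frac{b\,B\,|T|}{\rho\,\beta\,\Sigma}\sum_{v\in T}f(v)\,z(\tau v)\,\omega(v).\tag{10}
$$

> **Algorithm 1.** Screened release with a private parity bit
>
> 1. For each $r$, the cloud computes $\mathcal T$ by (6) and profiles satisfying (7).
> 2. The cloud releases every episode once, by (8) and (9).
> 3. The agent lets $\hat J(r)$ be the average of $|\mathcal T|(1-\lambda)\lambda^{L-1}\hat f$ over the $N$ episodes logged under $r$.
> 4. The agent returns $\hat r\in\arg\min_r\hat J(r)$.

## 4. Privacy and Regret Analysis

This section proves the guarantees of Algorithm 1, then the matching lower bound, and then their consequences.

### 4.1 Privacy and Regret Guarantees of Algorithm 1

**Theorem 3.** *The release in Algorithm 1 is local, loss-blind and $\varepsilon$-RLDP.*

*Proof.* The first two properties hold by construction. The class $T$ and the signs $\omega$ are independent of the data. Changing one action changes (8) by a factor of at most $e^{\varepsilon-\varepsilon/L}$. It changes the conditional probability of $b$ by a factor of at most $(1+\rho)/(1-\rho)=e^{\varepsilon/L}$. The probability of $\perp$ always lies in $[e^{-\varepsilon},1]$. ∎

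**Lemma 4.** *Every type class $T\subseteq\mathcal R^L$ has a positive $(\varepsilon-\varepsilon/L)$-smooth profile satisfying (7).*

*Proof.* Let $\hat q$ be the type of $T$, and let $G=\max_{s\in\mathcal S}2\sum_a\hat q_a\log s_a$. Then $e^{LG}=\bar s(T)^2/|T|^2$. Index the $4^K$ pairs in (2) as $(z^i,z'^i)$. For $c>0$, $p\in\mathcal P$ and $d\in\Delta_K$, put
$$
g_i(c,p,d)=\log\frac{\sum_ac_az^i_az'^i_a}{\langle z^i,p\rangle\langle z'^i,d\rangle}-\sum_a\hat q_a\log c_a .
$$
Each $g_i$ is convex in $(\log c,p,d)$, and $|g_i-g_j|\le4\varepsilon$ everywhere. If $\Lambda$ is the largest of the $4^K$ fractions above, then $s=\sqrt{c/\Lambda}$ lies in $\mathcal S$. Hence $\max_ig_i=-2\sum_a\hat q_a\log s_a\ge-G$ at every point.

If the maximum of finitely many convex functions is at least $-G$ on a convex set, then so is some fixed convex combination of them (Fan et al., 1957). Round the weights of this combination to multiples of $1/L$. This gives indices $i_1,\ldots,i_L$ with $\sum_tg_{i_t}\ge-LG-4^{K+1}\varepsilon$ everywhere.

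Define $z_1(w)=\prod_tz^{i_t}_{w_t}$ and $z_2(w)=\prod_tz'^{i_t}_{w_t}$, which are both $\varepsilon$-smooth. Lemma 1 gives, for all $p\in\mathcal P$ and $d\in\Delta_K$,
$$
\sum_{w\in T}z_1(w)z_2(w)\ \ge\ C^{-1}(L+1)^{-K}e^{-LG}\langle z_1,p\rangle\langle z_2,d\rangle.\tag{11}
$$

The two functions are now merged. The ratio $z_2/z_1$ takes at most $2L+1$ values. Hence the words with some single value $A^2$ contribute at least a fraction $1/(2L+1)$ of the sum in (11). The function
$$z_0=\min\{Az_1,\ z_2/A\}$$
is $\varepsilon$-smooth and satisfies $z_0^2=z_1z_2$ on those words. Moreover, $\langle z_0,p\rangle\langle z_0,d\rangle\le\langle z_1,p\rangle\langle z_2,d\rangle$. Thus $z_0$ satisfies (7).

Since (7) is homogeneous, $z_0$ may be rescaled to have maximum one, and then $z_0\ge e^{-\varepsilon L}$. The function $z=z_0^{1-1/L}$ is $(\varepsilon-\varepsilon/L)$-smooth and satisfies $z_0\le z\le e^\varepsilon z_0$. It therefore satisfies (7) with a larger constant. ∎

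**Theorem 5.** *Under Assumption 1, for every deterministic plant and every stage loss in $[0,1]$, Algorithm 1 satisfies*
$$\mathbb E\big[J(\hat r)-\min_rJ(r)\big]\lesssim N^{-\theta^\star/2}.$$

*Proof.* Condition on $T$ and $w$. The identity $\mathbb E\,\omega(v)\omega(v')=\mathbf 1\{v=v'\}$ and the rules (8)–(10) give
$$
\mathbb E\hat f=f(w)\mathbf 1_T(w)\,\frac{|T|}{\Sigma}\cdot\frac1{L!}\sum_\tau z(\tau w)^2=f(w)\mathbf 1_T(w),
\qquad
\mathbb E\hat f^2\le\frac{z^{\rm av}(w)\,B\,|T|^2}{\rho^2\beta\,\Sigma}.
$$
For any class $T'$ and distribution $d$, one has $d[T']\,z^{\rm av}\le\langle z,d\rangle$ on $T'$. Taking $d$ to be the type of $T'$ shows that $B\le(L+1)^K\max_d\langle z,d\rangle$. Taking $d$ to attain $\bar u(T')$, applying Lemma 2 and summing over $T'$ shows that
$$\mathbb E_{w\sim P_r}z^{\rm av}(w)\le(L+1)^{2K}\max_{p\in\mathcal P}\langle z,p\rangle.$$
Together with (7) and $1/\rho\le CL$, these bounds yield
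$$
\mathbb E[\hat f^2\mid T]\le C(L+1)^{4K+3}\,\bar s(T)^2.\tag{12}
$$

Next, let $s$ and $u$ attain $\bar s(T)$ and $\bar u(T)$, and write $\theta=\theta^\star$. Both $s[w]$ and $u[w]$ are constant on $T$, so $\bar s(T)^\theta\bar u(T)^{1-\theta}=(s^\theta u^{1-\theta})[T]\le Z(\theta)^L$. Therefore
$$
\lambda^L\min\{\bar u(T),\ \bar s(T)/\sqrt N\}\le N^{-\theta/2}(\lambda Z(\theta))^L\le N^{-\theta/2}.\tag{13}
$$

There are at most $(\bar L+1)^{K+1}$ classes of length at most $\bar L$. For those in $\mathcal T$, the minimum in (13) is its second term. By (12), the standard deviation of $\hat J(r)$ is then $\lesssim N^{-\theta/2}$. For the other classes the minimum is its first term, so by Lemma 2 they contribute a bias $\lesssim N^{-\theta/2}$. Times after $\bar L$ contribute at most $\lambda^{\bar L}\le1/N$. The claim follows because the regret is at most $\sum_r|\hat J(r)-J(r)|$. ∎

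### 4.2 Lower Bounds for All Private Releases

The next inequality limits how many words a private channel can make visible at once, much as Kraft's inequality limits how many codewords can be short. Its uniform case is closely related to the observation of McGregor et al. (2010) that a uniform input remains a Santha–Vazirani source after a private release. The induction follows the pattern of Ahlswede and Daykin (1978).

**Lemma 6.** *Let $(s,p,d)$ satisfy (2). Every $\varepsilon$-RLDP channel on $\mathcal R^L$ satisfies*
$$
\sum_{w}s[w]^2\int\frac{Q(y\mid w)^2}{\sum_vp[v]\,Q(y\mid v)}\,\mathrm dy\ \le\ 1.
$$

*Proof.* It suffices to show that all $\varepsilon$-smooth $z,z'$ on $\mathcal R^L$ satisfy
$$\sum_ws[w]^2z(w)z'(w)\le\langle z,p\rangle\langle z',d\rangle.$$
One then takes $z=z'=Q(y\mid\cdot)$, divides by $\langle z,p\rangle$ and integrates over $y$.

The case $L=1$ is (2). For $L>1$, let $U_a=\sum_vz(av)p[v]$ and $V_a=\sum_vz'(av)d[v]$, with $v$ ranging over $\mathcal R^{L-1}$. Both vectors are $\varepsilon$-smooth. By induction the left-hand side is at most $\sum_as_a^2U_aV_a$. By (2), this is at most $\langle U,p\rangle\langle V,d\rangle=\langle z,p\rangle\langle z',d\rangle$. ∎

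Let $H_\kappa>0$ be the largest Shannon entropy of a distribution in $\mathcal P$.

**Theorem 7.** *Under Assumptions 1 and 2, the following statements hold.*

1. ***Local release.*** $S_N^{\rm loc}\approx N^{-\theta^\star/2}$.
2. ***Trusted curator.*** $S_N^{\rm cen}\gtrsim N^{-\min\{1/2,\ \theta^\star,\ \theta^\star/2+\alpha/H_\kappa\}}$.

*Proof.* The upper bound in part 1 follows from Theorems 3 and 5. For the lower bounds, fix $r$. In all instances below, every other recommendation is obeyed perfectly.

*Step 0: the non-private bound.* Fix $a\ne r$. Under $r$, let the first action be $a$ with probability $\kappa/2\pm\kappa/(4\sqrt N)$, and let the human obey otherwise. Set $f(ar)=1$ and $f(rr)=0$. Set $f=\kappa/2$ on all other words of length two, and $f=0$ elsewhere. Then $r$ is best in one instance and worst in the other, with a gap of order $N^{-1/2}$. The two laws of the raw logs have bounded Kullback–Leibler divergence. The Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ gives $S_N^{\rm cen}\ge C^{-1}N^{-1/2}$. This settles the case $\theta^\star=1$, so assume from now on that $\theta=\theta^\star<1$.

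*Step 1: the critical class.* Let $(s,u)$ attain $Z(\theta)=1/\lambda$, and let $p$ accompany $s$ in (2). Then $q_a=\lambda s_a^\theta u_a^{1-\theta}$ is a probability distribution. It is not a point mass, since $q_a\le\lambda$. Summing over its support,
$$
\mu:=\sum_aq_a\log\frac{s_a}{u_a}=\frac{\mathrm{KL}(q\|u)+\alpha}{\theta}>0 .
$$
Let $M\in\{N,N^2\}$ and $L=\lceil\log M/(2\mu)\rceil$. Choose a class $T\subseteq\mathcal R^L$ for $q$ as in (5). For large $N$, it has at least two elements and contains no constant word.

For $w\in T$, the ratio $s[w]/u[w]$ is within a constant factor of $\sqrt M$. Hence $m:=\min\{u[w],\ s[w]/\sqrt M\}$ is within a constant factor of $M^{-\theta/2}s[w]^\theta u[w]^{1-\theta}$. By (5),
$$
\lambda^L\,|T|\,m\ \ge\ C^{-1}M^{-\theta/2}\,q[T]\ \gtrsim\ M^{-\theta/2}.\tag{14}
$$

*Step 2: the instances.* Form $\lfloor|T|/2\rfloor$ disjoint pairs $(w_i,w_i')$ in $T$, and let $\gamma=m/(16L)$ and $\tilde u=(1-1/L)u+e_r/L$. For a vector $\xi$ with entries in $[-1,1]$, define a law on $\mathcal R^L$ by
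$$
\Pi_\xi=\tfrac12p^{\otimes L}+\tfrac12\Big(\tilde u^{\otimes L}+2\gamma\sum_i\xi_i(\delta_{w_i}-\delta_{w_i'})\Big).
$$
On $T$ one has $\tilde u[w]\ge u[w]/4\ge m/4$. The law in parentheses thus has density between $1-\frac1{2L}$ and $1+\frac1{2L}$ with respect to $\tilde u^{\otimes L}$. Its conditional non-compliance probabilities are at most
$$\Big(1-\frac1L\Big)\kappa\,\frac{1+1/(2L)}{1-1/(2L)}\le\kappa .$$
Hence $\Pi_\xi$ is admissible.

A prefix of length $L_0=O(\log N)$ is placed before this block. Let $u^\circ\in\mathcal P$ have entropy $H_\kappa$, and choose a class $T_0\subseteq\mathcal R^{L_0}$ for $u^\circ$ as in (5). If $L_0=0$, then $T_0$ consists of the empty word. All words in $T_0$ have the same probability $\nu\le Ce^{-L_0H_\kappa}$, and $u^\circ[T_0]\gtrsim1$.

Let $\zeta=(\zeta_{v,i})$, with $v\in T_0$, have independent uniform entries in $[-1,1]$. *Human $\zeta$* first draws a prefix $v$ from $(u^\circ)^{\otimes L_0}$. It then draws a block from $\Pi_{\zeta_v}$ if $v\in T_0$, or from $\Pi_0$ otherwise, and obeys thereafter. *Loss $\zeta$* has $f(vw_i)=(1+\zeta_{v,i})/2$ and $f(vw_i')=(1-\zeta_{v,i})/2$ for $v\in T_0$, and $f=1/2$ on all other words.

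Under loss $\zeta$, every recommendation other than $r$ has value $1/2$. Since $\Pi_0$ is constant on $T$, the value of $r$ for human $\pm\zeta$ is $1/2\pm D(\zeta)$, where
$$
D(\zeta)=(1-\lambda)\lambda^{L_0+L-1}\,\nu\gamma\sum_{v,i}\zeta_{v,i}^2 .
$$
Let $D_{\max}$ be its maximum over $\zeta$. Then $\mathbb ED=D_{\max}/3$, and (14) gives $D_{\max}\gtrsim\lambda^{L_0}M^{-\theta/2}$.

*Step 3: the information released.* This step bounds a Fisher information trace, as Barnes et al. (2020) do for ordinary local privacy. Give the agent all prefixes in addition to the release. Let $\phi_\zeta$ be the density of this observation under human $\zeta$, and put
$$\mathcal I(\zeta)=\int\frac{\|\nabla_\zeta\phi_\zeta\|_2^2}{\phi_\zeta}.$$
Only finitely many logs occur, and privacy makes their output laws mutually absolutely continuous. Thus $\phi_\zeta$ can be taken positive and polynomial in $\zeta$.

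For any $\varepsilon$-RLDP channel $Q$ on blocks, the bound $\Pi_\xi\ge p^{\otimes L}/2$ and Lemma 6 give
$$
\gamma^2\sum_i\int\frac{\big(Q(y\mid w_i)-Q(y\mid w_i')\big)^2}{\sum_w\Pi_\xi(w)Q(y\mid w)}\,\mathrm dy\ \le\ \frac{2\gamma^2}{s[w_1]^2}\ \le\ \frac1{L^2M}.\tag{15}
$$
For a local release with $L_0=0$, Fisher information adds over episodes, so $\mathcal I\le N/(L^2M)$.

For a general release, condition on the prefixes, and let $k_v$ be the number of episodes of $r$ with prefix $v$. Let $Q_j(\cdot\mid w)$ be the law of the release when episode $j$ has block $w$ and the other blocks are random. This channel is $\varepsilon$-RLDP, being a mixture of such channels. If episode $j$ has prefix $v\in T_0$, the conditional density of the release equals $\sum_w\Pi_{\zeta_v}(w)Q_j(\cdot\mid w)$. Its derivative in $\zeta_{v,i}$ is
$$\gamma\sum_{j:\ \text{prefix }v}\big(Q_j(\cdot\mid w_i)-Q_j(\cdot\mid w_i')\big).$$
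The Cauchy–Schwarz inequality and (15) therefore yield
$$
\mathcal I\le\frac{\mathbb E\sum_{v\in T_0}k_v^2}{L^2M}\le\frac{N+N^2\nu}{L^2M}.
$$
Consequently, $\sup_\zeta\mathcal I(\zeta)\le C/L^2$ in each of three cases:

- (a) the release is local, $L_0=0$ and $M=N$;
- (b) the release is arbitrary, $L_0=0$ and $M=N^2$;
- (c) the release is arbitrary, $L_0=\lceil\log N/H_\kappa\rceil$ and $M=N$.

*Step 4: testing.* The uniform law on a cube $[-1,1]^n$ satisfies the Poincaré inequality $\operatorname{Var}g\le\mathbb E\|\nabla g\|_2^2$. Applying it to $\sqrt{\phi_\zeta}$ at each observation gives
$$
\mathbb E\,\mathrm{TV}(\phi_\zeta,\phi_{-\zeta})^2\le\mathbb E\int\big(\sqrt{\phi_\zeta}-\sqrt{\phi_{-\zeta}}\big)^2\le4\int\operatorname{Var}\sqrt{\phi_\zeta}\le\mathbb E\,\mathcal I(\zeta)\longrightarrow0 .
$$
The release is loss-blind, so $\phi_{\pm\zeta}$ are the observation densities under loss $\zeta$ and humans $\pm\zeta$. The expected regrets in these two instances sum to at least $D(\zeta)\big(1-\mathrm{TV}(\phi_\zeta,\phi_{-\zeta})\big)$. The average of this quantity over $\zeta$ is at least $(1/3-o(1))D_{\max}$. Some instance therefore has regret $\gtrsim\lambda^{L_0}M^{-\theta/2}$.

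Cases (a), (b) and (c) give the exponents $\theta/2$, $\theta$ and $\theta/2+\alpha/H_\kappa$, respectively. Together with Step 0, this proves both parts. ∎

### 4.3 Separate Perturbation and Behavioural Insights

Now let each action pass independently through an invertible, column-stochastic $K\times K$ matrix $W$ with positive entries. Let $S_N^W$ be the minimax regret for this fixed release, over all selection rules. Define
$$
R_a=W^{-1}\operatorname{diag}(We_a)W^{-\top},\qquad
\Gamma=\max_a\ \max\{\operatorname{tr}(R_aX):X\succeq0,\ \operatorname{diag}X=\mathbf 1\}.
$$
For a loss vector $g$, the number $g^\top R_ag$ is the second moment of the debiased loss $W^{-\top}g$ when the true action is $a$. A non-constant sign vector has positive debiased variance, so $\Gamma>1$.

**Theorem 8.** *Under Assumption 1 with $\kappa=1$ and Assumption 2,*
$$S_N^W\approx N^{-\min\{1/2,\ \alpha/\log\Gamma\}}.$$

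*Proof.* Let $f_L$ be the restriction of $f$ to $\mathcal R^L$. Given the true word $w$, the vector $(W^{-\top})^{\otimes L}f_L$ evaluated at the released word has mean $f(w)$. Its second moment is $f_L^\top\big(\bigotimes_tR_{w_t}\big)f_L$. By semidefinite duality, each $R_a$ is dominated by a diagonal matrix of trace at most $\Gamma$, so this moment is at most $\Gamma^L$.

Estimate the terms of (1) with $L\le\bar L$ and $\Gamma^L\le N$, and drop the rest. The expected error is at most
$$\lambda^{\bar L}+\sum_{L\le\bar L}\lambda^{L-1}\min\{1,(\Gamma^L/N)^{1/2}\}.$$
The inequality $\min\{1,y\}\le y^\vartheta$ with $\vartheta=\min\{1,2\alpha/\log\Gamma\}$ gives the upper bound.

For the lower bound, let $(a,X)$ attain $\Gamma$. Put $\mathbf R=R_a^{\otimes L}$, and let $\mathbf a=a\cdots a$. Let $g$ be the sign vector of a centred Gaussian vector with covariance $X^{\otimes L}$. As in Nesterov (1998),
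$$\mathbb E\,gg^\top=\tfrac2\pi\arcsin[X^{\otimes L}]\succeq\tfrac2\pi X^{\otimes L},$$
with the arcsine applied entrywise. Some sign vector therefore has $V:=g^\top\mathbf Rg-1\ge\frac2\pi\Gamma^L-1$. Take the least $L$ for which $\frac2\pi\Gamma^L-1\ge KN$.

Let $h=\mathbf R\big(g-g(\mathbf a)\mathbf 1\big)$. The identity $\mathbf R\mathbf 1=\delta_{\mathbf a}$ gives
$$\mathbf 1^\top h=0,\qquad h^\top\mathbf R^{-1}h=V,\qquad\|h\|_1\ge g^\top h=V.$$
Define $\Pi_\pm=\frac12\delta_{\mathbf a}+h_\pm/\|h\|_1$, where $h_\pm$ are the positive and negative parts of $h$. After time $L$, let the human play a fixed action. Since $R_a^{-1}=W^\top\operatorname{diag}(We_a)^{-1}W$, the $\chi^2$-divergence between the two released laws is at most $2h^\top\mathbf R^{-1}h/\|h\|_1^2\le2/V$ in either direction.

In one instance, assign $\Pi_+$ to one recommendation and $\Pi_-$ to all others. In a second instance, exchange the two laws. The releases then have Kullback–Leibler divergence at most $2KN/V\le2$. The loss $f=\mathbf 1\{h>0\}$ at length $L$, and zero elsewhere, has gap
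$$(1-\lambda)\lambda^{L-1}/2\ge C^{-1}N^{-\alpha/\log\Gamma}.$$
The Bretagnolle–Huber inequality and Step 0 of Theorem 7 finish the proof. ∎

**Corollary 9.** *Let $\varepsilon_-=\log\frac{(K-1)\lambda^2}{1-\lambda^2}$ and $\varepsilon_+=\log\frac{(K-1)\lambda}{1-\lambda}$.*

1. *If $\kappa\ge1-1/K$, then*
$$
\frac{\theta^\star}2=\min\Big\{\frac12,\ \frac{\alpha}{\log\Gamma^\star}\Big\},\qquad\Gamma^\star=\min_{1\le k\le K}\frac{(ke^\varepsilon+K-k)^2}{ke^{2\varepsilon}+K-k}.
$$
2. *For every $\kappa>0$, one has $\theta^\star=1$ if $\varepsilon\ge\varepsilon_+$, and $\theta^\star<1$ if $\varepsilon<\varepsilon_-$.*
3. *If $\varepsilon<\varepsilon_-$, then $\theta^\star=1-\dfrac{\varepsilon_--\varepsilon+o(1)}{2\log(1/\kappa)}$ as $\kappa\to0$.*
4. *If $K=2$, $\kappa=1$ and $\theta^\star<1$, the exponent in Theorem 8 is below $\theta^\star/4$ for every $\varepsilon$-differentially private $W$.*

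*Proof.* For part 1, first take $\kappa=1$. The convex program (3) is then invariant under permutations of the actions, so constant vectors $s,p,d,u$ are optimal. They remain feasible for $\kappa\ge1-1/K$. For constant vectors, the Cauchy–Schwarz inequality shows that the tightest constraint in (2) has $z=z'$. It reads $(Ks_a)^2\le\Gamma^\star$. Hence $Z(\theta)=(\Gamma^\star)^{\theta/2}$.

For part 2, monotonicity in $\kappa$ and the choice $k=1$ give $Z(1)\le\sqrt{\Gamma^\star}\le1+(K-1)e^{-\varepsilon}$. This proves the first claim. Next let $\mathcal E=\{s\ge0:s_r^2+e^\varepsilon\sum_{a\ne r}s_a^2\le1\}$. Then
$$
\mathcal E\subseteq\mathcal S\subseteq\sqrt{1+\kappa(e^\varepsilon-1)}\;\mathcal E.\tag{16}
$$
The first inclusion uses $p=e_r$, with $d_r\ge s_r^2$ and $d_a\ge e^\varepsilon s_a^2$ for $a\ne r$. The second uses $z'=\mathbf 1$, with $z_r=e^{-\varepsilon}$ and $z_a=1$ for $a\ne r$. Maximising over $\mathcal E$ gives $Z(1)^2\ge1+(K-1)e^{-\varepsilon}$, which proves the second claim.

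For part 3, fix $y>0$ and set $\theta=1-y/\log(1/\kappa)$. Every $u\in\mathcal P$ has $u_r^{1-\theta}\le1$ and $u_a^{1-\theta}\le e^{-y}$ for $a\ne r$. As $\kappa\to0$, all these bounds are approached by spreading mass $\kappa$ evenly over the actions $a\ne r$. By (16), $Z(\theta)^2\to1+(K-1)e^{-\varepsilon-2y}$. This limit crosses $\lambda^{-2}$ at $2y=\varepsilon_--\varepsilon$, and monotonicity of $Z$ gives the claim.

For part 4, every private channel on two letters is a post-processing of randomised response (Kairouz et al., 2016). For that channel,
$$\Gamma=\coth^2(\varepsilon/2)=\frac{1+\operatorname{sech}\varepsilon}{1-\operatorname{sech}\varepsilon}>(1+\operatorname{sech}\varepsilon)^2=(\Gamma^\star)^2.\qquad∎$$

Under Assumption 2, these results have three consequences.

1. **A Critical Privacy Level.** The set $\mathcal S$ shrinks as $\varepsilon$ grows, so the rate $N^{-1/2}$ appears at a single threshold. For $\lambda\ge1/2$, the bounds $\varepsilon_\pm$ differ by at most $\log3$. A smaller $\varepsilon$ changes the exponent of the regret, and no positive non-compliance bound restores the rate $N^{-1/2}$ below $\varepsilon_-$.

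2. **The Value of Compliance.** Compliance has a strong effect on the exponent below the threshold. Regret $\eta$ requires $\eta^{-2/\theta^\star}$ episodes, up to logarithmic factors. For $\varepsilon<\varepsilon_-$, the power $2/\theta^\star$ equals $\log\Gamma^\star/\alpha$ for an unrestricted human. It falls to $2+(\varepsilon_--\varepsilon+o(1))/\log(1/\kappa)$ as $\kappa\to0$.

3. **The Value of Trust.** Pooling episodes, including by shuffling or resampling, improves the exponent by at most $\alpha/H_\kappa$, uniformly in $\varepsilon$. This gain vanishes as $\lambda\to1$. The reason is that a short prefix nearly identifies an episode, after which other episodes can no longer hide it.

**Remark 10 (Stable plants with Lipschitz losses).** The exponents in Theorems 5 and 7 also apply when $\lambda$ measures stability. Suppose that episodes have length $n\ge C\log N$ and that $J(r)$ is the mean of a $1$-Lipschitz function of the final state. Suppose also that each $F(\cdot,a)$ is a $\lambda$-contraction of a set of diameter at most one.

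Let $\ell_L$ be the loss obtained by running only the last $L$ actions from a fixed state. Then $|\ell_L-\ell_{L-1}|\le\lambda^{L-1}$, the true loss is within $\lambda^L$ of $\ell_L$, and the last $L$ actions have an admissible law. The proof of Theorem 5 uses only $|f|\le1$, so it applies to suffixes with $f=(\ell_L-\ell_{L-1})/\lambda^{L-1}$.

For the lower bounds, take the linear shift register $x_{t+1}=(e_{a_t},\lambda x_t)$, truncated to $n$ blocks and equipped with the supremum norm. Any function of the last $L$ actions with values in $[0,\lambda^{L-1}]$ is $1$-Lipschitz in its final state. The instances of Theorem 7 can therefore be placed at the end of the episode.

## 5. A Case Study in Driver Assistance

Consider the five accelerations $\{-1,-0.5,0,0.5,1\}\ \mathrm{m/s^2}$ used by Ma et al. (2026). Take a first-order speed model satisfying Assumption 2, with $\lambda=0.9$ and $\kappa=1$. The figures below are evaluations of the exponents above. They concern the worst bounded stage loss, rather than the particular driving loss of that paper.

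The least noisy channel tested there adds Gaussian noise with $\sigma=0.6$ and rounds to the nearest action. By that paper's formula, one use of the channel is $(9.83,0.1)$-differentially private. The loss vector $(1,-1,1,-1,1)$ is debiased to approximately $(13.6,-60.3,81.1,-60.3,13.6)$. Its second moment at the true action $0$ exceeds $3800$, so $\Gamma>3800$. Theorem 8 and Corollary 9 then give the following comparison.

| Release | Privacy of one record | Regret exponent |
|---|---|---|
| Gaussian noise and rounding for each action | $(9.83,\ 0.1)$ | below $0.013$ |
| Algorithm 1 | $\varepsilon=1$ | $0.077$ |
| Algorithm 1 | $\varepsilon=2$ | $0.133$ |
| Algorithm 1 | $\varepsilon=3$ | $0.298$ |
| Algorithm 1 | $\varepsilon\ge3.6$ | $0.5$ |

At a fixed state, the conditioning of the Gaussian channel affects only a constant factor. With dynamics it determines the exponent, and this channel retains the rate $N^{-1/2}$ only if $\lambda<0.017$.

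## 6. Conclusion

This paper determined the minimax regret exponent for learning a recommendation from loss-blind, locally released logs under pure record-level privacy, for a history-dependent human and a plant that separates histories. The exponent combines privacy, compliance and time scale in one equation and exhibits a critical privacy level. The constants and logarithmic factors were not optimised and grow rapidly with $K$. Three problems remain open: the exact exponent for a trusted curator, the optimal exponent under $(\varepsilon,\delta)$-privacy, and the exponent of separate perturbation when $\kappa<1$.
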